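# A strongly polynomial constant-factor algorithm for uncapacitated symmetric quadratic partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric quadratic knapsack problem divides n ordered items between two parts. We study the same objective when the number of parts belongs to the input. If there is no knapsack constraint and the linear terms represent ready times, the problem is to minimize the total weighted waiting time on identical machines that obey a prescribed job order. For this problem we give a strongly polynomial (8+ε)-approximation algorithm, with no assumption on the order or the size of the coefficients. To our knowledge, no constant ratio was known. For total weighted completion time the method has ratio 4, where the previous ratio was about 29.1. If one part has a knapsack constraint and its own linear terms, we obtain ratio n(n+1)/2. If the linear terms may distinguish two arbitrary groups of parts, no ratio $2^{n^c}$ is attainable in polynomial time unless P = NP.

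**Keywords:** Combinatorial optimization; Quadratic knapsack; Approximation algorithm; Strongly polynomial time; Fixed-order scheduling

## 1. Introduction

In the following problem, n items are divided among m ≥ 2 parts, where m belongs to the input:

$$\min\ Z(x)=\sum_{1\le i<j\le n}\alpha_i\beta_j\,[x_i=x_j]+\sum_{j=1}^n\gamma_{j,x_j}+\Gamma, \tag{1}$$

$$\text{s.t.}\quad \sum_{j:\,x_j=1}\alpha_j\le A, \tag{2}$$

$$x_j\in\{1,\dots,m\},\quad 1\le j\le n. \tag{3}$$

All data are non-negative integers written in binary, and $[\cdot]$ is the indicator of a condition. The case m = 2 is the symmetric quadratic knapsack problem (SQKP) of Kellerer and Strusevich (2010a). We call (1)–(3) the multiway problem (MSQKP).

Our main subject is the version in which (2) is absent and $\gamma_{jk}=\beta_js_k$ for given integers $0\le s_1\le\dots\le s_m$. We call it the symmetric quadratic partition problem, or problem (SQPP). Throughout, $x^*$ is an optimal solution and $D=\sum_j\alpha_j\beta_j$.

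Problem (SQPP) is a scheduling problem. Job j has processing time $\alpha_j$ and weight $\beta_j$. Machine k is ready at time $s_k$ and processes its jobs in index order, as in a system of first-come first-served queues. If Γ = 0, then Z(x) is the total weighted waiting time. If Γ = D, it is the total weighted completion time. A ratio for Γ = 0 holds for every Γ. The converse fails, because D can exceed the optimal waiting cost by an exponential factor.

For m = 2, Kellerer and Strusevich (2010a) reduced the design of a fully polynomial time approximation scheme (FPTAS) to finding bounds on $Z(x^*)$ with a polynomial ratio. Kellerer and Strusevich (2010b) found bounds with a constant ratio under two conditions:

1. The items are sorted by $\alpha_j/\beta_j$.
2. The linear terms of the second part dominate the products $\alpha_j\beta_j$.

Xu (2012) removed both conditions. His bounds have ratio $O(n^2)$ and yield a strongly polynomial FPTAS.

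When m belongs to the input, problem (SQPP) is strongly NP-hard (Garey and Johnson, 1979), and similar conditions appear in the known results. Suppose that all ready times are zero and Γ = D. For sorted items, Skutella and Woeginger (2000) gave a polynomial time approximation scheme. For an arbitrary order, Bosman et al. (2019) obtained ratio $27/2+9\sqrt3\approx29.1$, and a quasi-polynomial scheme for unit processing times. Berger et al. (2024) studied a version with deadlines. We know of no constant ratio for an arbitrary order and Γ = 0. If the products $\alpha_i\beta_j$ are replaced by arbitrary pair costs, no finite ratio is attainable for m ≥ 3 unless P = NP (Sahni and Gonzalez, 1976).

In this paper we remove both conditions for any number of parts, and prove the following results.

- Problem (SQPP) has a strongly polynomial (8+ε)-approximation algorithm. If Γ ≥ D, it has one with ratio 4 (Theorem 2).
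- Xu's bounds extend to problem (MSQKP), including constraint (2), if parts 2,…,m have the same linear terms (Theorem 3).
- If the linear terms distinguish two arbitrary groups of parts, ratio $2^{n^c}$ is NP-hard to achieve for every constant c. The same holds for completion times on machines of two different speeds (Theorem 4).

The main algorithm rounds a configuration relaxation, which we solve approximately in arc-flow form. Both formulations are known in scheduling (Sviridenko and Wiese, 2013; Kramer et al., 2019), and rounding by a single random shift is a standard device. The difficulty is that one misplaced pair of jobs can cost exponentially more than the optimum. Our new step is to build the schedules for all shifts together, keeping their loads below one monotone function. The weight that remains to be scheduled in the relaxation serves as a price for raising this function.

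Section 2 derives the bounds for problem (SQPP), and Section 3 computes them. Section 4 treats the knapsack constraint and general linear terms. Section 5 concludes.

## 2. New bounds on $Z(x^*)$

This section and the next concern problem (SQPP). A *thread* e consists of a machine $k_e$, a set of jobs $S_e$ and a mass $z_e>0$. A *fractional schedule* is a finite family of threads with

$$\sum_{e:\,k_e=k}z_e=1\quad(1\le k\le m),\qquad \sum_{e:\,j\in S_e}z_e=1\quad(1\le j\le n).$$

Let $w_t(e)=\sum_{j\in S_e,\,j>t}\beta_j$ be the weight remaining on e after job t. The cost of the fractional schedule is $F=F_0+\dots+F_n$, where

$$F_0=\sum_e z_e\,s_{k_e}w_0(e),\qquad F_t=\alpha_t\sum_{e:\,t\in S_e}z_e\,w_t(e)\quad(1\le t\le n).$$

A solution x gives a fractional schedule with m threads and cost Z(x) − Γ. Let $F^*$ be the least cost of a fractional schedule.

**Theorem 1.** *For every fractional schedule of cost F, problem (SQPP) has solutions x and x′ with*

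$$Z(x)-\Gamma\le 8F,\qquad Z(x')-\Gamma\le\tfrac{123}{32}F+3D.$$

*In particular,* $F^*+\Gamma\le Z(x^*)\le 8F^*+\Gamma$.

The proof takes the rest of this section.

### 2.1. Load profiles

The *load* of a machine is its ready time plus the processing times assigned to it so far. A *profile* is a non-negative, non-decreasing, left-continuous step function L on (0,m]. We put L(u) = ∞ for u > m. For θ ∈ (0,1], a partial schedule *fits* (L,θ) if its sorted loads $\ell_1\le\dots\le\ell_m$ satisfy

$$\ell_k\le L(k-1+\theta),\qquad 1\le k\le m.$$

To insert a job of processing time α, we choose r ∈ [0,m−1] and call (r,r+1] the *window*. Define

$$L^r(u)=\begin{cases}L(u),&u\le r,\\[2pt] \max\Big\{L(u),\ \min\big\{L(u+1),\ L(\min\{u,r+1\})+\alpha\big\}\Big\},&u>r.\end{cases}\tag{4}$$

Every expression in the second line is non-decreasing in u. Hence $L^r$ is a profile, and $L\le L^r\le L+\alpha$.

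**Lemma 1.** *Suppose that a partial schedule fits (L,θ). Let h be the unique integer with h−1+θ ∈ (r,r+1]. If the job is assigned to the machine with load $\ell_h$, the new schedule fits $(L^r,\theta)$.*

**Proof.** The window lies in (0,m], so 1 ≤ h ≤ m. For k < h, the k-th smallest load does not change. For k ≥ h it becomes

$$\max\{\ell_k,\ \min\{\ell_{k+1},\ \ell_h+\alpha\}\},$$

where $\ell_{m+1}=\infty$. Put u = k−1+θ. Then u > r and h−1+θ ≤ min{u,r+1}, so $\ell_h\le L(\min\{u,r+1\})$. Also $\ell_k\le L(u)$ and $\ell_{k+1}\le L(u+1)$. The claim follows from (4). □

We next describe where the profile rises. For real y, let c(y) be the measure of $\{u\in(0,m]:L(u)\le y\}$. For u > 0 we then have L(u) ≤ y if and only if u ≤ c(y). Define

$$M(y)=\min\{1,\max\{0,c(y)-r\}\},\qquad d(y)=\big|\{u:L(u)\le y<L^r(u)\}\big|,$$

where |·| denotes measure. Thus M(y) is the measure of the part of the window on which L ≤ y, and

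$$\int_r^{r+1}L(u)\,du=\int_0^\infty(1-M(y))\,dy. \tag{5}$$

**Lemma 2.** *The following statements hold.*

(a) $0\le d(y)\le M(y)$ *for all y.*

(b) *For each v ∈ (0,1], the set of y with $M(y)-d(y)<v\le M(y)$ has measure at most 2α.*

(c) $\int_{r+1}^m(L^r-L)\,du\le\alpha$.

**Proof.** By (4), every u with $L(u)\le y<L^r(u)$ satisfies

$$\max\{r,\,c(y)-1\}<u\le c(y),\qquad \min\{u,r+1\}>c(y-\alpha). \tag{6}$$

The first condition gives (a).

For (b), take y in the stated set. Then d(y) > 0, so (6) gives c(y) > r and M(y−α) < 1. If M(y) = 1, we have M(y−α) < 1 ≤ M(y). If M(y) < 1, then (6) gives

$$d(y)\le c(y)-\max\{r,c(y-\alpha)\}=M(y)-M(y-\alpha),$$

and hence M(y−α) < v ≤ M(y). Since M is non-decreasing, each of these two conclusions confines y to a set of measure at most α.

For (c), if u > r+1 and $L(u)\le y<L^r(u)$, then L(r+1) ≤ y < L(r+1)+α. For each such y, these points u have measure at most 1 by (a). Integrating over y proves (c). □

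### 2.2. Choosing the windows

Fix a fractional schedule. For 0 ≤ t ≤ n, sort its threads by non-increasing $w_t$. Place them on consecutive left-open intervals of (0,m], giving length $z_e$ to thread e. Let $W_t(u)$ be the value of $w_t$ on the thread at u, and put $G_t(c)=\int_c^mW_t(u)\,du$. Since $w_t\le w_{t-1}$ on each thread, $W_t\le W_{t-1}$. Sorting also gives the following property.

**(P)** The integral of $w_t$ over any portions of the threads with total mass m−c is at least $G_t(c)$.

The *potential* of a profile L after job t is

$$\Phi_t(L)=\int_0^mW_t(u)L(u)\,du=\int_0^\infty G_t(c(y))\,dy. \tag{7}$$

Now fix a job t and an arbitrary profile L. Write $\alpha=\alpha_t$, $\beta=\beta_t$ and $W=W_{t-1}$. In the layout that defines W, let I be the set occupied by the threads containing t, so that |I| = 1. Put

$$\varphi(u)=|I\cap(0,u]|,\qquad p(v)=\min\{u:\varphi(u)=v\},\qquad \omega(v)=W(p(v))-\beta$$

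for u ∈ [0,m] and v ∈ (0,1]. The map p is an increasing, measure-preserving bijection from (0,1] to I. The value ω(v) is $w_t$ on the thread at p(v). Hence ω is non-negative and non-increasing, and

$$F_t=\alpha\int_0^1\omega(v)\,dv. \tag{8}$$

In this layout, $w_t$ equals $W-\beta\mathbf 1_I$. For any E ⊆ (0,c], property (P) applied to E ∪ (c,m] therefore gives

$$G_t(c-|E|)-G_{t-1}(c)\le-\beta(1-\varphi(c))+\int_E(W-\beta\mathbf 1_I)\,du. \tag{9}$$

Our candidate windows start at

$$r(q)=p(q)-q,\qquad 0<q\le1.$$

This is the measure of (0,p(q)] \ I. It is non-decreasing in q and lies in [0,m−1]. For a constant κ, we evaluate a window by

$$\Delta_\kappa(r)=\kappa\beta\int_r^{r+1}L(u)\,du+\Phi_t(L^r)-\Phi_{t-1}(L). \tag{10}$$

**Lemma 3.** $\Delta_{1/2}(r(1/2))\le4F_t$.

**Proof.** Put r = r(1/2) and $\tilde\omega(v)=\omega(\min\{v,1/2\})$. Fix y ≥ 0, and abbreviate c(y), M(y), d(y) and φ(c(y)) to c, M, d and φ. We claim that

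$$\tfrac12\beta(1-M)+G_t(c-d)-G_{t-1}(c)\le\int_{M-d}^{M}\tilde\omega(v)\,dv. \tag{11}$$

*Case 1: c ≤ p(1/2).* The measure c−φ of (0,c] \ I is at most r. Hence M ≤ φ ≤ 1/2. By Lemma 2(a), the set E = p((M−d,M]) is defined. It has measure d and lies in (0,c]. By (9), the left side of (11) is at most

$$\tfrac12\beta-\beta(1-\varphi)+\int_{M-d}^M\omega(v)\,dv.$$

Since φ ≤ 1/2, this proves (11).

*Case 2: c > p(1/2).* Now c−φ ≥ r, so M ≥ φ ≥ 1/2. The set J = (p(1/2),c] \ I has measure c−φ−r ≥ M−φ. On J we have W ≤ W(p(1/2)) = ω(1/2)+β.

We build E from two pieces. The first consists of the points p(v) with v ∈ (M−d,M] and v ≤ φ. At such a point, the integrand in (9) is $\omega(v)\le\tilde\omega(v)$.

The remaining values v ∈ (M−d,M] have measure at most M−φ, and they satisfy $\tilde\omega(v)=\omega(1/2)$. The second piece of E is a subset of J of that same measure. Then E ⊆ (0,c], |E| = d, and

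$$\int_E(W-\beta\mathbf 1_I)\,du\le\int_{M-d}^M\tilde\omega(v)\,dv+\beta(M-\varphi).$$

By (9), the left side of (11) minus its right side is at most

$$\tfrac12\beta(1-M)-\beta(1-\varphi)+\beta(M-\varphi)=-\tfrac12\beta(1-M)\le0.$$

This proves the claim.

The set on which $L^r\le y$ has measure c(y)−d(y). By (5) and (7), the left side of (11) therefore integrates over y to $\Delta_{1/2}(r)$. Lemma 2(b), the monotonicity of ω and (8) give

$$\Delta_{1/2}(r)\le2\alpha\int_0^1\tilde\omega(v)\,dv\le4\alpha\int_0^{1/2}\omega(v)\,dv\le4F_t.\qquad\square$$

Lemma 3 has no error term in αβ, which is why it applies when Γ = 0. Allowing such a term gives a better constant.

**Lemma 4.** *There is q ∈ (0,1] with* $\Delta_{2/3}(r(q))\le\frac{41}{16}F_t+2\alpha\beta$.

**Proof.** Let σ(v) = L(p(v)), a non-negative and non-decreasing function. Take E = ∅ and c = c(y) in (9), and integrate over y. This gives

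$$\Phi_t(L)-\Phi_{t-1}(L)\le-\beta\int_IL\,du=-\beta\int_0^1\sigma(v)\,dv.$$

Let r = r(q). Since p(v)−v is non-decreasing,

$$p(\min\{v,q\})\le r+v\le p(\max\{v,q\}),\qquad 0<v\le1.$$

Thus L(r+v) ≤ σ(max{v,q}) and $W_t(r+v)\le W(r+v)\le\omega(\min\{v,q\})+\beta$. To the right of the window, $W_t\le\omega(q)+\beta$.

The difference $L^r-L$ vanishes to the left of the window and is at most α inside it. Its integral to the right is at most α by Lemma 2(c). Consequently,

$$\Delta_{2/3}(r)\le\beta\int_0^1\Big(\tfrac23\sigma(\max\{v,q\})-\sigma(v)\Big)dv+\alpha\Big(\int_0^1\omega(\min\{v,q\})\,dv+\omega(q)\Big)+2\alpha\beta. \tag{12}$$

Choose q at random with distribution function P, where P(a) = 0 for a ≤ 1/3 and P(a) = (3a−1)/(2a) for 1/3 ≤ a ≤ 1.

The function σ is a non-negative combination of indicators of intervals (a,1]. For one such indicator,

$$\mathbb E\int_0^1\sigma(\max\{v,q\})\,dv=1-aP(a)\le\tfrac32(1-a).$$

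So the first term of (12) has non-positive expectation.

The function ω is a non-negative combination of indicators of intervals (0,a]. For one such indicator,

$$\mathbb E\Big(\int_0^1\omega(\min\{v,q\})\,dv+\omega(q)\Big)=a+(2-a)P(a)\le\tfrac{41}{16}a.$$

For a ≤ 1/3 this is immediate, and for a ≥ 1/3 it is equivalent to $(7a-4)^2\ge0$. By (8), the second term of (12) has expectation at most $\frac{41}{16}F_t$. Some q therefore satisfies the lemma. □

**Proof of Theorem 1.** Let $L_0(u)=s_{\lceil u\rceil}$. The empty schedule fits $(L_0,\theta)$ for every θ. With c(y) defined from $L_0$, the threads with $s_{k_e}>y$ have total mass m−c(y). Applying (P) to them and integrating over y gives $\Phi_0(L_0)\le F_0$.

Fix κ ∈ {1/2, 2/3}. For t = 1,…,n, take $L=L_{t-1}$, let $r_t$ minimize $\Delta_\kappa$ among the values r(q), and put $L_t=L^{r_t}$. These choices do not depend on θ.

For each θ ∈ (0,1], Lemma 1 now defines a solution $x^\theta$. The waiting time of job t is at most the value of $L_{t-1}$ at the unique point of θ+ℤ in $(r_t,r_t+1]$. When θ is uniform, this point is uniform in the window. Summing (10) and using $W_n=0$, we obtain

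$$\int_0^1\big(Z(x^\theta)-\Gamma\big)\,d\theta\le\sum_{t=1}^n\beta_t\int_{r_t}^{r_t+1}L_{t-1}\,du\le\frac1\kappa\Big(F_0+\sum_{t=1}^n\Delta_\kappa(r_t)\Big).$$

For κ = 1/2 the right side is at most 8F by Lemma 3. For κ = 2/3 it is at most $\frac{123}{32}F+3D$ by Lemma 4. Some θ does at least as well as the average. □

## 3. Computing the bounds

We use the following theorem of Tardos (1986). A linear program can be solved with a number of arithmetic operations that is polynomial in the encoding length of its constraint matrix alone. The intermediate numbers have length polynomial in that of the whole input.

Below, *strongly polynomial* means that the number of arithmetic operations and comparisons is polynomial in n, m and the reciprocal of the accuracy parameter, and that all numbers have polynomial length.

**Lemma 5.** *For every rational δ > 0, a fractional schedule of cost at most $(1+\delta)(Z(x^*)-\Gamma)$ can be computed in strongly polynomial time.*

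**Proof.** Let Q = ⌈n/δ⌉ and

$$Y=\{\,ia/Q:\ a\in\{\alpha_1,\dots,\alpha_n,s_1,\dots,s_m\},\ i=0,1,\dots,2(n+1)Q\,\}.$$

Form a network with nodes (t,y) for 0 ≤ t ≤ n and y ∈ Y. Two kinds of arcs leave (t−1,y):

- A *skip arc* of cost 0 goes to (t,y).
- A *job arc* of cost $\beta_ty$ goes to (t,y′), where y′ is the least element of Y with $y'\ge y+\alpha_t$. It is omitted if there is no such element.

Each machine k supplies one unit of flow at $(0,s_k)$, and the flow may end anywhere in layer n. For every t, the job arcs entering layer t must carry one unit in total. Minimizing the cost is a linear program of polynomial dimensions whose matrix has entries 0 and ±1, so Tardos's theorem applies.

Follow one machine of $x^*$ through the network. After h of its jobs, let y be its true load, and let a be the largest of its ready time and these h processing times. Then a ≤ y ≤ (h+1)a.

By induction, its load in the network is at most y+ha/Q. Indeed, before the h-th rounding this load is at most y+(h−1)a/Q ≤ 2(n+1)a. The job arc therefore exists, and rounding adds at most a/Q. So every waiting time grows by a factor of at most 1+n/Q ≤ 1+δ, and the linear program has value at most $(1+\delta)(Z(x^*)-\Gamma)$.

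Decompose an optimal flow into paths. Where ready times coincide, split paths so that each machine receives total mass 1. Each path becomes a thread whose jobs are given by its job arcs. The number of threads is at most m plus the number of arcs. Loads were only rounded up, so the fractional schedule costs no more than the flow. □

**Algorithm 1** (parameters δ and κ).

1. Compute the fractional schedule of Lemma 5 and the functions $W_0,\dots,W_n$. Put $L_0(u)=s_{\lceil u\rceil}$.
2. For t = 1,…,n, choose $r_t$ among the values r(q) so as to minimize (10) with $L=L_{t-1}$. Obtain $L_t$ from (4).
3. Let Θ consist of 1 and the non-zero fractional parts of $r_1,\dots,r_n$.
4. For each θ ∈ Θ, assign the jobs in index order. Job t goes to the machine with the h-th smallest current load, where $h-1+\theta\in(r_t,r_t+1]$. Break ties by machine index.
5. Return the best solution found in Step 4.

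**Theorem 2.** *For every ε > 0, problem (SQPP) has a deterministic strongly polynomial (8+ε)-approximation algorithm. If Γ ≥ D, it has a deterministic strongly polynomial 4-approximation algorithm.*

**Proof.** The points of Θ divide (0,1] into left-open intervals. On each of them, all the indices h in Step 4 are constant. So Step 4 produces every solution $x^\theta$ from the proof of Theorem 1.

With κ = 1/2 and δ ≤ ε/8, the output satisfies

$$Z(x)\le\Gamma+(8+\varepsilon)(Z(x^*)-\Gamma)\le(8+\varepsilon)Z(x^*).$$

If Γ ≥ D, take κ = 2/3 and δ = 1/25. Since $\frac{123}{32}\cdot\frac{26}{25}<4$,

$$Z(x)\le\Gamma+4(Z(x^*)-\Gamma)+3D\le4Z(x^*).$$

It remains to bound the work in Step 2. The value r(q) is constant while p(q) stays within one thread, so there are no more candidates than threads.

By (4) and induction, every breakpoint of $L_t$ is congruent modulo 1 to one of $0,r_1,\dots,r_t$. Thus $L_t$ has at most (t+1)m pieces. Each of its values is a ready time plus a sum of distinct jobs' processing times, and each $r_t$ is a sum of thread masses. Hence (4) and (10) can be evaluated in strongly polynomial time. □

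## 4. The knapsack constraint and general linear terms

We return to problem (MSQKP), with two linear coefficients per item as in problem (SQKP). For a given integer g, let

$$\gamma_{jk}=\mu_j\quad(k\le g),\qquad\gamma_{jk}=\nu_j\quad(k>g). \tag{13}$$

### 4.1. One distinguished part

Let g = 1. We may assume that m ≤ n+1. Following Xu (2012), let A(λ) be the least value of $\sum_{j:x_j=1}\alpha_j$ over assignments in which every quadratic and every linear term of (1) is at most λ. Put A(λ) = ∞ if there is no such assignment.

Let $H_\lambda$ be the graph on the items in which i < j are adjacent when $\alpha_i\beta_j>\lambda$. The quadratic terms are all at most λ exactly when every part is independent in $H_\lambda$. The next lemma is an instance of a known property of graphs of mim-width one (Vatshelle, 2012). We include the short argument.

**Lemma 6.** *The graph $H_\lambda$ is perfect.*

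**Proof.** Hayward (1985) proved that a graph is perfect if neither it nor its complement has an induced cycle of length at least five. Suppose that such a cycle exists, and let a and b be its two vertices of smallest index.

Among its other vertices, one is adjacent in $H_\lambda$ to a but not to b. Another is adjacent to b but not to a. The first forces $\alpha_a>\alpha_b$ and the second forces $\alpha_b>\alpha_a$, a contradiction. □

Thus the items outside a set S can be divided into m−1 independent sets exactly when they contain no clique of size m. For independent S, this condition can be tested one item at a time. Let $y_t$ be the largest $\alpha_i$ with i ∈ S and i ≤ t, or 0 if there is none. For 1 ≤ t ≤ n, define

$$U_t=\{i<t:\alpha_i>y_{t-1}\}\ \cup\ (\{t\}\setminus S)\ \cup\ \{j>t:y_t\beta_j>\lambda\},$$

and let $U_{n+1}=\{i:\alpha_i>y_n\}$.

**Lemma 7.** *Let λ ≥ 0 and let S be independent in $H_\lambda$. A clique is disjoint from S if and only if it is contained in one of $U_1,\dots,U_{n+1}$.*

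**Proof.** Every $U_t$ is disjoint from S, by the definition of $y_t$ and the independence of S.

Conversely, let C be a clique disjoint from S. Let t be the first index for which some i ∈ C has i ≤ t and $\alpha_i\le y_t$. If there is none, then $C\subseteq U_{n+1}$.

Otherwise, minimality gives $\alpha_h>y_{t-1}$ for all h ∈ C with h < t. Every j ∈ C with j > t is adjacent to i, so $y_t\beta_j\ge\alpha_i\beta_j>\lambda$. Hence $C\subseteq U_t$. □

**Theorem 3.** *Problem (MSQKP) with linear terms (13) and g = 1 has a strongly polynomial n(n+1)/2-approximation algorithm. Its output satisfies (2) exactly.*

**Proof.** A set is a clique exactly when, for each member j after the first, $\beta_j$ times the least $\alpha_i$ of an earlier member exceeds λ. A dynamic program that records this least value finds a largest clique within any given set in $O(n^2)$ time.

We compute A(λ) as a shortest path from (0,0) through the $O(n^2)$ states $(t,y_t)$, where S is the content of part 1. There are two transitions for item t:

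- Putting t in S has length $\alpha_t$. It requires $\mu_t\le\lambda$ and $y_{t-1}\beta_t\le\lambda$.
- Leaving t out has length 0. It requires $\nu_t\le\lambda$.

Each transition determines $U_t$, and each final state determines $U_{n+1}$. Delete those whose set contains a clique of size m. By Lemmas 6 and 7, the remaining paths describe exactly the possible contents of part 1.

To recover the other parts, repeat the procedure on the remaining items with one part fewer, ignoring the conditions on μ and ν.

The rest is Xu's argument. Among the numbers 0, $\alpha_i\beta_j$, $\mu_j$ and $\nu_j$, find the least $\lambda^*$ with $A(\lambda^*)\le A$. It exists because part 1 may be left empty. The largest quadratic or linear term of $Z(x^*)$ is at least $\lambda^*$. The assignment x attaining $A(\lambda^*)$ therefore satisfies

$$\lambda^*+\Gamma\le Z(x^*)\le Z(x)\le\tfrac{n(n+1)}2\lambda^*+\Gamma.\qquad\square$$

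### 4.2. Two groups of parts

For general g, no comparable bounds can be computed unless P = NP. The reduction uses a restricted colouring problem on permutation graphs; see Jansen (1997) for related hardness results.

**Theorem 4.** *Let c be a fixed positive integer. Unless P = NP, neither of the following problems has a polynomial time $2^{n^c}$-approximation algorithm:*

(a) *problem (MSQKP) with linear terms (13) and g in the input, even without constraint (2), and with either Γ = 0 or Γ = D;*

(b) *minimizing the total weighted completion time, with a prescribed job order, on machines of two speeds given in the input.*

**Proof.** Satisfiability remains NP-complete when every clause has only positive or only negative literals (Gold, 1978). Take such a formula with N variables, and list its positive clauses first. Let clause t have $k_t$ distinct variables. Put $R_t=\sum_{h\le t}(k_h-1)$, and let R be the last of these sums. Set g = N and m = N+R.

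Each item receives an integer *level*, and some items are *marked*. The items come in the following blocks. Within each block they are listed by decreasing level.

- The first block has marked items of levels 2u, for 1 ≤ u ≤ N.
- Next comes one block for each clause t, in order. It has *high* items of levels 2N+1+i for $1\le i\le R_{t-1}$, and *low* items of levels −i for $R_t<i\le R$. For each variable u of the clause, it also has a *literal* item, of level 2u+1 if the clause is positive and 2u otherwise. The block thus has R+1 items.
- The last block has marked items of levels 2u+1, for 1 ≤ u ≤ N.

Call an assignment *good* if levels are non-decreasing within every part and all marked items lie in the first N parts. We claim that a good assignment exists exactly when the formula is satisfiable.

Suppose that the formula is satisfiable. Give part u the marked items of levels 2u and 2u+1. In the block of clause t, give the item of one true literal to the part of its variable. Distribute the other literal items, one each, among the parts N+i with $R_{t-1}<i\le R_t$. Give all items of levels −i and 2N+1+i to part N+i.

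The literal items in part u all have the same level, 2u or 2u+1. Part N+i receives low items, then one literal item, then high items. So the assignment is good.

Conversely, take a good assignment. Items of one block lie in different parts. Each of the first N parts therefore has one item of the first block, of level 2u, and one of the last block, of level 2u′+1 with u′ ≥ u. The map u ↦ u′ is a permutation, so it is the identity. After renumbering, part u contains only the levels 2u and 2u+1.

A clause block has R+1 items, so one of them lies in a part u ≤ N. It must be a literal item of variable u. Make u true exactly when part u contains an item of a positive clause. This satisfies the positive clauses. It also satisfies the negative ones, because level 2u cannot follow level 2u+1. The claim is proved.

Add R to all levels, so that item j has level $a_j\in[0,B]$ with B = 2N+2R+1. Let $K=2n^22^{n^c}$ and

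$$\alpha_j=K^{2a_j},\qquad\beta_j=K^{2B-2a_j}.$$

These numbers have polynomial length.

For (a), put $\mu_j=0$ for all j. Put $\nu_j=K^{2B+1}$ for marked items and $\nu_j=0$ for the others. A good assignment costs at most $n^2K^{2B}$, even if Γ = D. Every other assignment costs at least $K^{2B+1}$.

For (b), give the first N machines speed K and the others speed 1, and multiply the weights of marked items by K. The objective is the sum, over pairs i ≤ j on a common machine, of $\alpha_i\beta_j$ divided by its speed. In a good assignment, every such term is at most $K^{2B}$. A decrease of level on a machine, or a marked item on a slow machine, creates a term of at least $K^{2B+1}$.

In both cases the gap is at least $K/n^2>2^{n^c}$. □

## 5. Conclusion

For any number of parts, the optimum of problem (SQPP) is within a factor 8 of its configuration relaxation, and within a factor 4 when Γ ≥ D. The corresponding ratios 8+ε and 4 are attained in strongly polynomial time, for every order of the items and coefficients of every size. Theorem 4 shows that such guarantees do not extend to two arbitrary groups of parts unless P = NP.

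Two questions remain open. The first is whether problem (SQPP) with unrestricted coefficients has a polynomial time approximation scheme. The second is whether a constant ratio is possible with the knapsack constraint and one distinguished part. For that version we have proved only the ratio n(n+1)/2.
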